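# The Cost of Checking SWIG Predictions: Sharp Worst-Case Sample Sizes for Binary Treatments with Hidden or Noisy Natural Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson and Robins (2013) recommend the model underlying single world intervention graphs (SWIGs) because nearly all of its predictions can be compared with a randomized trial. These predictions include mean outcomes under regimes that depend on the natural value of treatment. We determine the worst-case cost of this comparison for $K$ binary treatments and an outcome in $[0,1]$.

Suppose that each natural value can be read before intervention, with an independent error of known probability $\eta\le 1/2$. Then a trial can estimate every such mean without assumptions on confounding. The worst-case number of subjects needed for accuracy $\varepsilon$, allowing arbitrary adaptive designs, is of order
$$\left(\frac{1+\eta}{1-\eta}\right)^{2K}\varepsilon^{-2}.$$
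For an ordinary trial, in which nothing is read, this is $9^K\varepsilon^{-2}$. The underlying minimax result is exact for every sample size and loss function. For regimes that consult and override the natural value at most $m$ times, and $\eta>0$, the worst-case order is $(1+\Theta(\eta K/m))^{2m}\varepsilon^{-2}$. Finally, in an ordinary trial without covariates, estimating all the means simultaneously, or finding an $\varepsilon$-optimal regime, has minimax sample size of order $18^K\varepsilon^{-2}$.

## 1 Introduction

The natural value of a treatment is the value it would take if the investigator, having carried out any earlier interventions, now stood aside. A SWIG places this value on the same graph as the outcome of an intervention that replaces it. Richardson and Robins (2013, §5), hereafter RR, use this feature to identify the effects of regimes that respond to current and past natural values. Policies that delay treatment are an important example (Díaz et al., 2026).

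### Testability in principle

RR prefer their FFRCISTG model to the structural equation model with independent errors largely because its predictions can be tested. There are two routes to testing a prediction that involves natural values.

The first is to observe the natural value exactly and intervene before it has any effect (RR, §§5.1 and 9). The regime can then be run directly, and $O(\varepsilon^{-2})$ subjects suffice.

The second applies to binary treatments. The outcomes of subjects who would have refused a treatment can be recovered by subtraction, using one arm in which it is imposed and another in which it is freely chosen. This suggests that exact observation of natural values is dispensable.

### How far testability extends

We show that exact observation is dispensable for identification, but that dispensing with it is exponentially expensive in the worst case.

- Every regime can be evaluated with $O(\kappa^{2K}\varepsilon^{-2})$ subjects, where $\kappa=(1+\eta)/(1-\eta)$. For the regime that reverses every natural value, our design is exactly minimax among all adaptive designs.
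- The lower bound persists, up to a constant, when the observational distribution is known exactly.
- Delay regimes are affected. In an ordinary trial, lagging every treatment by one stage can require at least order $3^K\varepsilon^{-2}$ subjects. Delaying only the start of treatment has worst-case cost of order $K^2\varepsilon^{-2}$.

Since $\kappa^{2K}=\exp(4K\operatorname{artanh}\eta)$, the worst-case cost at fixed $\varepsilon$ is bounded in $K$ exactly when $\eta=O(1/K)$. It is polynomial exactly when $\eta=O(\log K/K)$. These results are consistent with RR's claim of testability in principle. They show that it cannot be strengthened to testability with polynomially many subjects at any fixed positive error rate.

### Relation to earlier work

For one binary treatment, the subtraction argument is well known in connection with the effect of treatment on the treated (Shpitser and Pearl, 2009). Bareinboim, Forney and Pearl (2015) and Stensrud, Laurendeau and Sarvet (2024) use natural values to improve decisions. Laurendeau, Sarvet and Stensrud (2026) study a longitudinal subclass, the initiation regimes.

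Robins and Richardson (2011) show that their minimal counterfactual model agrees with the FFRCISTG model for binary variables. They also give a ternary example in which the joint law of the natural value and a counterfactual outcome is not identified; see RR, footnotes 2 and 91. This is why we consider binary treatments. Raghavan and Bareinboim (2025) characterize the counterfactual distributions that can be sampled directly with given physical operations. We know of no earlier determination of how the cost of indirect evaluation grows with $K$.

Our upper bound expresses an unavailable operation as a signed mixture of available ones. This idea is familiar in quantum error mitigation (Temme, Bravyi and Gambetta, 2017), where exponential lower bounds are also known (Takagi et al., 2022). The experiment to which our problem reduces is the randomized response experiment of Warner (1965).

## 2 Motivating Examples

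### A single treatment

Consider the regime that gives each subject the treatment they would not have chosen. For every subject,
$$Y(1-A)=Y(0)+Y(1)-Y(A). \tag{1}$$
A trial with two assigned arms and one free-choice arm therefore evaluates the regime. With equal allocation, inverse probability weighting gives each subject weight $\pm3$.

No other allocation removes this factor. Let $A$ be a fair bit, and put
$$E[Y(a)\mid A=v]=\tfrac12+\theta\,\phi(v,a),\qquad 
\phi(v,a)=\begin{cases}1,&v\ne a,\\-1/3,&v=a.\end{cases}$$
The regime has mean $1/2+\theta$. Each assigned arm has mean $1/2+\theta/3$. In the free-choice arm the mean is $1/2-\theta/3$, whichever treatment is chosen.

### Several treatments

Now let the $K$ natural values be independent fair bits, and replace $\phi(v,a)$ by $\prod_t\phi(v_t,a_t)$. Reversing every natural value still gives mean $1/2+\theta$. But whatever combination of assignment and free choice is used, each subject's conditional mean is $1/2\pm3^{-K}\theta$.

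At $\theta=1/2$ the regime cures everyone, and at $\theta=-1/2$ it cures no one. We shall see that with twelve treatments, an ordinary trial needs more than $3\times10^{10}$ subjects to distinguish these populations. This is not the familiar difficulty that few subjects in a study happen to follow a long regime. Here the investigator designs the whole trial for one regime that is known in advance.

### Overview

Section 3 defines regimes and trials. Section 4 gives the upper bound, and Section 5 shows that it is exact in the worst case. Section 6 gives lower bounds for individual regimes. Section 7 treats all regimes simultaneously. The two longer proofs are in Appendix B.

## 3 Regimes and trials

### 3.1 Counterfactual laws

At stage $t=1,\dots,K$ there is a covariate $L_t$ with finitely many values, followed by a binary treatment $A_t$. The outcome $Y\in[0,1]$ comes last. We write $a$ for the treatments received, $v$ for the natural values, and $\bar a_t=(a_1,\dots,a_t)$.

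A *unit* specifies $L_t(\bar a_{t-1})$, $A_t(\bar a_{t-1})$ and $Y(a)$ for all $t$ and $a$. A *law* $P$ is any distribution on units. The variables in the world $a$ are denoted by $L(a),A(a),Y(a)$. The *observational distribution* $p$ is the distribution of $(L,A,Y)$ without intervention.

We call $P$ a *positive SWIG law* if $p(l,a)>0$ for all $(l,a)$ and, for every $a$,
$$P\{L(a)=l,A(a)=v,Y(a)\in\cdot\}
=p(\cdot\mid l,a)\prod_{t=1}^K p(l_t\mid\bar l_{t-1},\bar a_{t-1})\,p(v_t\mid\bar l_t,\bar a_{t-1}). \tag{2}$$
This is the extended g-formula. Under positivity it follows from the FFRCISTG model for the complete DAG on these variables (RR, Propositions 11, 16 and 17).

**Definition 1 (Regimes).** A *regime* $g$ is a sequence of functions $a_t=g_t(\bar l_t,\bar v_t)$. We abbreviate these as $a=g(l,v)$.

The natural value at stage $t$ is *inert* at the history $(\bar l_t,\bar v_{t-1})$ if changing $v_t$ leaves $g(l,v)$ unchanged for every $(l,v)$ extending that history. An *informed override* is a stage at which $a_t\ne v_t$ and the natural value is not inert. Let $m(g)$ be the maximum number of informed overrides over all $(l,v)$.

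Regimes that ignore natural values have $m(g)=0$. The mean outcome under $g$ is
$$\psi_g(P)=E[Y(g)]=\sum_{l,v}E\big[Y(a)\,I\{L(a)=l,A(a)=v\}\big]\Big|_{a=g(l,v)}. \tag{3}$$
Substituting (2) in (3) gives the *SWIG prediction*, which is a function of $p$ alone.

### 3.2 Trials

**Definition 2 (Trials).** Fix a known $\eta\in[0,1/2]$. An *$\eta$-trial* draws $n$ subjects independently from $P$. At stage $t$ for a given subject, the investigator sees the covariate and a *reading* $S_t$ of the natural value. The reading is wrong with probability $\eta$, independently of everything else. The investigator then chooses $D_t\in\{0,1,\circ\}$.

- If $D_t=\circ$, the subject receives the natural value, which is recorded.
- Otherwise the subject receives $D_t$, and the natural value is not revealed.

The outcome is recorded after stage $K$. Decisions may be randomized and may depend on all data collected so far. The stages of different subjects may be interleaved.

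An *ordinary trial* has $\eta=1/2$. This class includes observational studies, sequentially randomized trials, and every adaptive mixture of assignment and free choice. Throughout, put
$$\lambda=\frac{2\eta}{1-\eta},\qquad \kappa=1+\lambda=\frac{1+\eta}{1-\eta}.$$
For ordinary trials, $\lambda=2$ and $\kappa=3$.

**Definition 3 (Cost of checking a prediction).** Let $P_0$ be a positive SWIG law. Define $N(g,P_0,\varepsilon)$ as the least $n$ for which some $\eta$-trial and test satisfy both of the following:

1. The test accepts with probability at least $3/4$ under $P_0$.
2. The test rejects with probability at least $3/4$ under every law $P$ that has the same observational distribution as $P_0$ and satisfies $|\psi_g(P)-\psi_g(P_0)|\ge\varepsilon$.

Thus the investigator knows the observational distribution exactly, and asks whether the resulting SWIG prediction is wrong by $\varepsilon$ or more.

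## 4 Every prediction can be checked

For $m\ge0$ define
$$B(K,m)=\sum_{j=0}^m\binom Kj\lambda^j,$$
and set $B(K,-1)=0$. Note that $B(K,m)\le B(K,K)=\kappa^K$.

**Theorem 4.** *If $m(g)\le m$, there is a protocol for one subject in an $\eta$-trial that outputs $\xi\in\{-1,1\}$ such that, for every unit,*
$$E[\xi\mid\text{unit}]=\frac{2Y(g)-1}{B(K,m)}. \tag{4}$$

The proof is in Appendix B.1. The protocol does not depend on $P$, and no independence among the counterfactuals is required.

**Corollary 5.** *Let $B=B(K,m(g))$. With $n$ subjects there is an estimator of $\psi_g$ that, under every law, is unbiased and has variance at most $B^2/(4n)$. In particular,*
$$N(g,P_0,\varepsilon)\le\lceil4B^2/\varepsilon^2\rceil\le\lceil4\kappa^{2K}/\varepsilon^2\rceil.$$

*Proof:* Use $(1+B\bar\xi)/2$, where $\bar\xi$ is the average output. Reject when this differs from $\psi_g(P_0)$ by at least $\varepsilon/2$. By Chebyshev's inequality, each error probability is at most $B^2/(n\varepsilon^2)$. □

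## 5 The worst case, exactly

### 5.1 What a subject reveals

Fix a positive SWIG law $P_0$. Given a function $f(l,v,a)\in[0,1]$, construct a law $P^f$ as follows. Draw the covariate and treatment counterfactuals from $P_0$. Given these, draw the $Y(a)$ as independent Bernoulli variables with means $f(L(a),A(a),a)$.

A subject's *record* $R=(l,s,d,a)$ consists of their covariates, readings, decisions and received treatments. Write $\nu(s\mid v)$ for the probability of reading $s$ when the natural value is $v$.

**Lemma 6.** *In any $\eta$-trial under $P^f$, each observation other than an outcome has a conditional law, given the past, that does not depend on $f$. Given the past, the outcome of a subject with record $R$ is Bernoulli with mean $E_R f(l,V,a)$. Here, under $E_R$, the $V_t$ are independent with probabilities proportional to*
$$p(v_t\mid\bar l_t,\bar a_{t-1})\,\nu(s_t\mid v_t)\,I\{d_t\ne\circ\text{ or }v_t=a_t\}, \tag{5}$$
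*where $p$ is the observational distribution of $P_0$.*

*Proof:* The probability of the data up to any moment is a product of the investigator's decision probabilities and one factor for each subject. That factor is the probability that the subject gives the recorded responses to the recorded decisions.

For a complete record without its outcome, (2) shows that the factor is $\prod_t p(l_t\mid\bar l_{t-1},\bar a_{t-1})$ times the sum over $v$ of the product of the terms (5). For a partial record the products are truncated. Neither expression involves $f$. Including an outcome equal to one inserts $f(l,v,a)$ in the sum. Taking ratios proves both claims. □

**Lemma 7.** *Fix a record $R$ and a stage $t$. Let*
$$\pi_t=p(1-a_t\mid\bar l_t,\bar a_{t-1}),\qquad
\kappa_t=1+\lambda\frac{1-\pi_t}{\pi_t},\qquad
\phi_t(v_t)=\begin{cases}1,&v_t\ne a_t,\\-1/\kappa_t,&v_t=a_t.\end{cases} \tag{6}$$
*Then $|E_R\phi_t(V_t)|\le1/\kappa_t$.*

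*Proof:* Let $q$ be the probability under (5) that $V_t\ne a_t$. If $q>0$, then $d_t\neq\circ$, and since $\eta\le1/2$,
$$\frac{1-q}{q}\ge\frac{\eta(1-\pi_t)}{(1-\eta)\pi_t}=\frac{\kappa_t-1}{2}.$$
Hence in all cases $0\le q\le2/(\kappa_t+1)$. The claim follows because $E_R\phi_t=\{q(\kappa_t+1)-1\}/\kappa_t$. □

### 5.2 Reduction to coin tossing

Let $g^\times$ be the *reversing regime*, $a_t=1-v_t$. The *coin experiment* consists of $n$ independent signs, each with mean $(2\psi-1)\kappa^{-K}$, where $\psi\in[0,1]$ is unknown.

**Theorem 8.** *Fix $K$, $\eta$, $n$ and a nonnegative loss function, and allow randomized estimators. The minimax risk for estimating $\psi_{g^\times}(P)$, over all $\eta$-trials with $n$ subjects and all laws $P$, equals the minimax risk for estimating $\psi$ in the coin experiment. No regime has a larger minimax risk.*

*Proof:* For any regime, Theorem 4 with $m=K$ turns $n$ subjects into the coin experiment with $\psi=\psi_g(P)$. This proves the upper bounds.

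For the converse, choose $P_0$ so that the natural values are independent fair bits, unaffected by treatment and independent of any covariates. Then $\kappa_t=\kappa$ in (6). For $|\theta|\le1/2$, let $P_\theta=P^f$ with
$$f=\tfrac12+\theta\prod_{t=1}^K\phi_t(v_t).$$
By (3), $\psi_{g^\times}(P_\theta)=1/2+\theta$. By Lemmas 6 and 7, a subject's outcome satisfies
$$E[2Y-1\mid\text{past}]=2\theta\,b(R),\qquad |b(R)|\le\kappa^{-K},$$
where $b$ is a known function.

Any trial under $P_\theta$ can therefore be simulated from the coin experiment with $\psi=1/2+\theta$. Generate all observations other than outcomes from their known conditional laws. When subject $i$'s outcome is due, generate $2Y-1$ by multiplying the $i$th coin by a fresh sign with mean $\kappa^Kb(R)$. Thus every trial and estimator yields an estimator in the coin experiment with the same risk at each $\theta$. □

### 5.3 Examples

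Take $\eta=1/2$. By Appendix A, the divergence between single coins with $\psi=0$ and $\psi=1$ is at most $4/(9^K-1)$. Distinguishing $P_{-1/2}$ from $P_{1/2}$ with both error probabilities at most $1/4$ therefore requires $n\ge(9^K-1)/8$. For $K=12$ this exceeds $3\times10^{10}$, as stated in Section 2.

An ordinary trial must also use every pattern of assignment and free choice.

**Proposition 9.** *Let $J\subseteq\{1,\dots,K\}$. Suppose an ordinary trial never allows a subject free choice at exactly the stages in $J$. Then there is a family of laws under which its data have the same distribution, while $\psi_{g^\times}$ takes every value in $[0,1]$.*

*Proof:* Use fair natural values and
$$f=\tfrac12+\theta\prod_{t\in J}\big(2I\{v_t\ne a_t\}-1\big)\prod_{t\notin J}I\{v_t\ne a_t\},\qquad |\theta|\le\tfrac12.$$
Again $\psi_{g^\times}=1/2+\theta$. Under (5), a factor with $t\in J$ has mean zero if stage $t$ is assigned. A factor with $t\notin J$ vanishes if stage $t$ is freely chosen. Hence $E_Rf=1/2$ for every record that the trial can produce. □

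In particular, for $K\ge2$, an observational study combined with any fully randomized trial may leave this prediction wholly unchecked.

## 6 Lower bounds for individual regimes

### 6.1 Visible overrides

**Definition 10.** Suppose $a=g(l,v)$ for some $v$. Stage $t$ is a *visible override* at $(l,a)$ if every $v$ with $g(l,v)=a$ has $v_t\ne a_t$. Let $T(l,a)$ be the set of these stages. Given a positive SWIG law $P_0$, put
$$\Lambda(l,a)=\prod_{t\in T(l,a)}\kappa_t,$$
with $\kappa_t$ as in (6).

In an ordinary trial, visibly overriding a natural choice of probability $\pi$ contributes the factor $2/\pi-1$.

**Theorem 11.** *Let $P_0$ be a positive SWIG law with binary outcome and $\mu(l,a)=p(Y=1\mid l,a)\in[1/4,3/4]$. Let $c>1$. Suppose that, when $g$ is followed under $P_0$, the event $\Lambda\ge c$ has probability at least $1/2$. Then for $0<\varepsilon\le1/8$,*
$$N(g,P_0,\varepsilon)\ge\frac{c^2}{171\,\varepsilon^2}.$$

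*Proof:* If $g$ can produce $(l,a)$ and $\Lambda(l,a)\ge c$, define
$$h(l,v,a)=I\{v\ne a\}\prod_{t\in T(l,a)}\phi_t(v_t).$$
Otherwise set $h=0$. Since $|h|\le1$, the law $P_1=P^{\mu+2\varepsilon h}$ is well defined. The law $P^\mu$ has the same single-world distributions as $P_0$, so it gives the same distribution of data in every trial.

Because $h(l,a,a)=0$, the laws $P_1$ and $P_0$ have the same observational distribution. Along $a=g(l,v)$ we have $h=I\{\Lambda\ge c\}$; here we use that $c>1$ forces $T$ to be nonempty on this event. Thus (3) gives $\psi_g(P_1)\ge\psi_g(P_0)+\varepsilon$.

For any record at which $h(l,\cdot,a)$ is not identically zero, independence gives
$$E_Rh=\prod_{t\in T}E_R\phi_t-\Pr\nolimits_R(V=a)\prod_{t\in T}(-1/\kappa_t).$$
By Lemma 7, $|E_Rh|\le2/c$. The conditional means of each outcome under the two laws therefore differ by at most $4\varepsilon/c$. Since $\mu(1-\mu)\ge3/16$, Lemma 6 and the chain rule bound the divergence between the distributions of the data by
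$$n\cdot\frac{16}{3}\left(\frac{4\varepsilon}{c}\right)^2.$$
A test as in Definition 3 requires divergence at least $1/2$. Hence $n\ge3c^2/(512\varepsilon^2)$. □

### 6.2 Examples

For the rest of this section, $\eta>0$ and $0<\varepsilon\le1/8$. Let $Q_\pi$ be the law without covariates in which the natural values are independent Bernoulli$(\pi)$ variables, unaffected by treatment, and the outcome is an independent fair bit. For $0<\pi<1$ this is a positive SWIG law.

**Corollary 12.**

(a) *For the reversing regime,*
$$\frac{\kappa^{2K}}{171\varepsilon^2}\le N(g^\times,Q_{1/2},\varepsilon)\le\left\lceil\frac{4\kappa^{2K}}{\varepsilon^2}\right\rceil.$$

(b) *Let $K\ge2$, and let $g$ lag treatment by one stage: $a_1=0$ and $a_{t+1}=v_t$. Then*
$$N(g,Q_{1/2},\varepsilon)\ge\frac{\kappa^{K-1}}{171\varepsilon^2}.$$

(c) *Let $K\ge3$, and let $g$ delay initiation by one stage: $a_1=0$ and $a_{t+1}=\max(v_1,\dots,v_t)$. Then*
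$$\frac{(1+\lambda(K-2))^2}{171\varepsilon^2}\le N(g,Q_{1/(K-1)},\varepsilon)\le\left\lceil\frac{4(1+\lambda K)^2}{\varepsilon^2}\right\rceil.$$

*Proof:* The upper bounds follow from Corollary 5, and hold at every positive SWIG law. In (c) we have $m(g)=1$, because all natural values after the first one are inert.

For the lower bounds, apply Theorem 11. In (a), every stage is a visible override. In (b), stage $t<K$ is a visible override whenever $a_{t+1}\ne a_t$. The number of such stages is Binomial$(K-1,1/2)$, so it is at least $(K-1)/2$ with probability at least $1/2$.

In (c), some $v_t$ with $t<K$ equals one with probability at least $1-e^{-1}$. The first such stage is a visible override, and it has $\kappa_t=1+\lambda(K-2)$. □

### 6.3 Regimes with few overrides

**Corollary 13.** *For $1\le m\le K$, let $N_{K,m}(\varepsilon)$ be the supremum of $N(g,P_0,\varepsilon)$ over positive SWIG laws and regimes with $m(g)\le m$. Then*
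$$\frac{1}{171\varepsilon^2}\left(1+\frac{\lambda K}{8m}\right)^{2m}
\le N_{K,m}(\varepsilon)\le
\left\lceil\frac4{\varepsilon^2}\left(1+\frac{e\lambda K}{m}\right)^{2m}\right\rceil.$$

*Proof:* For $j\le m$ we have $m!/(m-j)!\ge(m!)^{j/m}\ge(m/e)^j$. Hence $\binom Kj\le\binom mj(eK/m)^j$, so $B(K,m)\le(1+e\lambda K/m)^m$. Corollary 5 gives the upper bound.

If $K<8m$, reverse the first $m$ natural values and give treatment zero thereafter. Under $Q_{1/2}$ we have $\Lambda=(1+\lambda)^m$, and Theorem 11 suffices.

If $K\ge8m$, use the following cycle. Give treatment zero up to and including the next stage whose natural value is one. At the following stage give treatment one, ignoring the natural value. After $m$ cycles, give zero throughout. This regime has $m(g)\le m$, and each completed cycle contains a visible override.

Choose $\pi$ by $1/\pi=K/(2m)-1$. With independent Bernoulli$(\pi)$ natural values, $m$ cycles have expected total length $m(1/\pi+1)=K/2$. By Markov's inequality they are completed by stage $K$ with probability at least $1/2$. On that event,
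$$\Lambda\ge\big(1+\lambda\{K/(2m)-2\}\big)^m\ge\big(1+\lambda K/(4m)\big)^m.$$
Apply Theorem 11 at $Q_\pi$. □

## 7 Evaluating all regimes at once

An investigator who doubts the SWIG model may wish to replace all of its predictions by experimental estimates, or to find the best regime directly.

**Theorem 14.** *Consider ordinary trials without covariates, and put $r=\min\{1,\sqrt{18^K/n}\}$. Then*
$$\frac r{672}\le\inf\ \sup_P E\Big[\max_g|\hat\psi_g-\psi_g(P)|\Big]\le95r$$
*and*
$$\frac r{336}\le\inf\ \sup_P E\Big[\max_g\psi_g(P)-\psi_{\hat g}(P)\Big]\le47r.$$
*The infima are over trials with $n$ subjects and, respectively, estimators $(\hat\psi_g)$ and selected regimes $\hat g$. The suprema are over all laws. The upper bounds are attained by choosing each $D_t$ independently and uniformly from $\{0,1,\circ\}$.*

The proof is in Appendices B.2 and B.3. Thus adaptive allocation improves on uniform allocation by at most a constant factor in the worst case.

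For comparison, suppose that $\eta=0$ and treatments are assigned by fair coins. Then $2^KY\,I\{a=g(v)\}$ is unbiased for $\psi_g$, and both its size and its second moment are at most $2^K$. There are fewer than $2^{2^{K+1}}$ regimes. Bernstein's inequality and a union bound show that $O(4^K\varepsilon^{-2})$ subjects then suffice.

The bounds above are sharp for the stated worst-case problems. We have not determined the cost of every individual regime. For the lag regime in an ordinary trial, they place the exponential base between $3$ and $9$.

## A Standard inequalities

We use the chain rule for Kullback–Leibler divergence, together with
$$\mathrm{KL}\{\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y)\}\le\frac{(x-y)^2}{y(1-y)},\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2};$$
see Tsybakov (2009, Chapter 2). The two error probabilities of a test sum to at least $1-\mathrm{TV}$. If both are at most $1/4$, it follows that $\mathrm{KL}\ge1/2$.

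We also use a variance bound for empirical processes (Boucheron, Lugosi and Massart, 2013, Theorem 11.10). Let $(X_{i,\gamma})_\gamma$, for $i=1,\dots,n$, be independent and identically distributed finite-dimensional vectors. Suppose $EX_{i,\gamma}=0$, $|X_{i,\gamma}|\le b$ and $EX_{i,\gamma}^2\le\sigma^2$. Then $Z=\max_\gamma n^{-1}\sum_iX_{i,\gamma}$ satisfies
$$\operatorname{Var}Z\le\frac{\sigma^2+2b\,EZ}{n}. \tag{7}$$

## B Proofs of main results

### B.1 Proof of Theorem 4

We use induction on $K$. For $K=0$, output a sign with mean $2Y-1$.

For $K\ge1$, write
$$B_0=B(K-1,m),\qquad B_1=B(K-1,m-1),\qquad B=B(K,m).$$
Then $B_1\le B_0$, and Pascal's identity gives $B=B_0+\lambda B_1$.

Observe $L_1$. If the first natural value is $v$, the regime prescribes a treatment $a(v)$ and a continuation regime $g^v$ for the remaining stages.

If the first natural value is inert, then $a(0)=a(1)$ and $g^0=g^1$. Assign this treatment. With probability $B_0/B$, run the inductive protocol for $g^0$ with parameter $m$. Otherwise output a fair sign. This gives (4).

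If it is not inert, let $O=\{v:a(v)\ne v\}$. If $O$ is empty, allow free choice and observe $v$. Then run the protocol for $g^v$ with parameter $m$ with probability $B_0/B$, and otherwise output a fair sign. Again (4) holds.

It remains to treat nonempty $O$, in which case $m\ge1$ and $B_1\ge1$. For $v\in O$, we have $m(g^v)\le m-1$; let $\Pi_v$ be the inductive protocol for $g^v$ with denominator $B_1$. For $v\notin O$, let $\Pi_v$ be the protocol with denominator $B_0$. Define
$$q=\frac{B_1}{(1-\eta)B},\qquad
\alpha_v=\frac{B_0}{B}I\{v\notin O\},\qquad
\beta_v=q\eta\, I\{1-v\in O\},$$
and
$$\omega_v=1-q(1-\eta)I\{v\in O\}-\beta_v.$$
On seeing the reading $s$, proceed as follows.

1. If $s\in O$, then with probability $q$ assign $1-s$, run $\Pi_s$ and return its output.
2. In all other cases allow free choice, and observe the natural value $v$. With probability $\alpha_v/\omega_v$, run $\Pi_v$ and return its output. With probability $\beta_v/\omega_v$, run $\Pi_{1-v}$ and return the negative of its output. Otherwise return a fair sign.

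These probabilities are valid. First, $(1-\eta)B\ge(1-\eta)(1+\lambda)B_1=(1+\eta)B_1$, so $q\le1$. Second,
$$\alpha_v+\beta_v+(1-\omega_v)
=\frac{B_0I\{v\notin O\}+B_1I\{v\in O\}}{B}+2\beta_v
\le\frac{B_0+\lambda B_1}{B}=1.$$
A unit with natural value $v$ reaches step 2 with probability $\omega_v$, so the case $\omega_v=0$ causes no difficulty.

Now fix a unit with natural value $v$. Let $F(a,v')$ be its value of $2Y-1$ if it receives $a$ and subsequently follows $g^{v'}$. By the inductive hypothesis, the contributions to $E\xi$ are as follows.

| Branch | Contribution |
|---|---|
| Step 1, correct reading | $I\{v\in O\}\,F(1-v,v)/B$ |
| Step 1, incorrect reading | $\beta_vF(v,1-v)/B_1$ |
| Step 2, protocol $\Pi_v$ | $I\{v\notin O\}\,F(v,v)/B$ |
| Step 2, protocol $\Pi_{1-v}$ | $-\beta_vF(v,1-v)/B_1$ |

The second and fourth terms cancel. The sum is $F(a(v),v)/B=(2Y(g)-1)/B$. □

### B.2 Proof of the upper bounds in Theorem 14

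The bounds are trivial if $n<18^K$, so assume $n\ge18^K$. Choose the decisions uniformly.

**The estimator.** For a subject, let $G_t(a_t)$ indicate that $D_t=\circ$ and that $a_t$ was received. Define
$$w_t(v_t,a_t)=\begin{cases}3G_t(a_t),&v_t=a_t,\\3\big(I\{D_t=a_t\}-G_t(a_t)\big),&v_t\ne a_t,\end{cases}
\qquad w(v,a)=\prod_tw_t(v_t,a_t).$$
The factor $w_t$ vanishes unless $a_t$ was received.

Fix a unit and put $x_t=I\{A_t(\bar a_{t-1})=a_t\}$. Given any past in which $\bar a_{t-1}$ was received,
$$Ew_t=I\{A_t(\bar a_{t-1})=v_t\},\qquad Ew_t^2=3(x_t+I\{v_t\ne a_t\}). \tag{8}$$
By (3), the sample average $\hat\psi_g$ of $Y\sum_vw(v,g(v))$ is therefore unbiased for $\psi_g$. Write $\Delta_g=\hat\psi_g-\psi_g$.

**Second moments.** A *node* of depth $t$ is a pair $h=(\bar v_t,\bar a_t)$. Define
$$\rho(h)=E\prod_{s\le t}3(x_s+I\{v_s\ne a_s\}),$$
where the expectation is over units. For any map $v_t\mapsto a_t$, the second moments in (8) sum over $v_t$ to at most $9$. Indeed, the sum is $3$ for the identity, $9$ for reversal, and $3(2x_t+1)$ for a constant map. Their sum over all four pairs $(v_t,a_t)$ is $12$.

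Consequently, if $H_t$ is the set of $2^t$ nodes of depth $t$ on a given regime,
$$\sum_{h\in H_t}\rho(h)\le9^t,\qquad
\sum_{h'\text{ a child of a node in }H_t}\rho(h')\le12\cdot9^t. \tag{9}$$

For a node $h$ and a continuation regime $\gamma$, let $X_{h,\gamma}$ be $Y$ times the sum of $w(v,a)$ over the $2^{K-t}$ paths that extend $h$ according to $\gamma$. We claim that
$$|X_{h,\gamma}|\le3^K2^{K-t},\qquad EX_{h,\gamma}^2\le15^{K-t}\rho(h). \tag{10}$$
The first bound is immediate. For the second, let $M_j$ be the largest second moment of the summed weight, over all units and regimes with $j$ stages. Thus $M_0=1$.

If the first-stage rule is not constant, its two terms have disjoint supports. The second moment is then at most $9M_{j-1}$. If the rule is constantly $a$, let $W^0,W^1$ be the summed weights of the two continuations. The full weight is
$$3I\{D_1=a\}W^{1-a}+3G_1(a)(W^a-W^{1-a}),$$
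whose second moment is at most $3M_{j-1}+12M_{j-1}$. Hence $M_j\le15^j$. Applying (8) to the first $t$ stages and using $Y\le1$ proves (10).

**Maximizing over regimes.** Let $Z(h)$ be the maximum over $\gamma$ of the centered sample average of $X_{h,\gamma}$. Put $z(h)=EZ(h)\ge0$. At the root, $Z=\max_g\Delta_g$, and at depth $K$, $z=0$. Continuations can be chosen separately for the two natural values, so
$$Z(h)=\sum_{v\in\{0,1\}}\max_{a\in\{0,1\}}Z(h,v,a).$$
It follows that
$$0\le z(h)-\sum_v\max_a z(h,v,a)\le\sum_{v,a}\sqrt{\operatorname{Var}Z(h,v,a)}. \tag{11}$$

Consider the nonrandom regime that always chooses an $a$ maximizing $z(h,v,a)$. Let $H_t$ be its nodes of depth $t$, and put $U_t=\sum_{h\in H_t}z(h)$. By (11), $U_0\ge U_1\ge\dots\ge U_K=0$.

The nodes in $H_t$ have $2^{t+2}$ children, whose values of $z$ sum to at most $2U_{t+1}\le2U_0$. For each child $h'$, (7) and (10) give
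$$n\operatorname{Var}Z(h')\le15^{K-t-1}\rho(h')+2\cdot3^K2^{K-t}z(h').$$
Using (9), (11) and the Cauchy–Schwarz inequality,
$$U_t-U_{t+1}\le\sqrt{\frac{48\cdot18^t\,15^{K-t-1}}n}+4\sqrt{\frac{6^KU_0}n}.$$
Now sum over $t=0,\dots,K-1$. Since $K3^{-K/2}\le2/3$,
$$U_0\le\frac{\sqrt{8/3}}{1-\sqrt{5/6}}\,r+\frac83r\sqrt{U_0}
\le19r+\frac{U_0}2+\frac92r^2.$$
As $r\le1$, we obtain $E\max_g\Delta_g=U_0\le47r$. Replacing $X_{h,\gamma}$ by its negative gives $E\max_g(-\Delta_g)\le47r$.

For any fixed regime $g_0$, (10) gives $E|\Delta_{g_0}|\le r$. Moreover,
$$\max_g|\Delta_g|\le\max_g\Delta_g+\max_g(-\Delta_g)+|\Delta_{g_0}|.$$
This proves the bound $95r$.

Finally, let $\hat g$ maximize $\hat\psi_g$, and let $g^*$ maximize $\psi_g$. Then $\psi_{g^*}-\psi_{\hat g}\le\max_g\Delta_g-\Delta_{g^*}$, whose expectation is at most $47r$. □

### B.3 Proof of the lower bounds in Theorem 14

We use Assouad's method, averaging divergences over coordinates to accommodate adaptive designs, as in Arias-Castro, Candès and Davenport (2013).

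Let the natural values be independent fair bits, let $\phi$ be as in Section 2, and set $\theta=r/28$. For each function $\tau:\{0,1\}^{K-1}\to\{-1,1\}$, define $P_\tau=P^f$ by
$$f(v,a)=\tfrac12+\theta\,\tau(\bar a_{K-1})(2a_K-1)\prod_{t<K}\phi(v_t,a_t).$$
The optimal mean is $1/2+\theta$. It is attained by reversing the first $K-1$ natural values and then choosing $2a_K-1=\tau(\bar a_{K-1})$.

Given a selected regime $\hat g$ and $\alpha\in\{0,1\}^{K-1}$, let $v^\alpha=(1-\alpha_1,\dots,1-\alpha_{K-1},0)$, and define $\hat\tau(\alpha)=2\hat g_K(v^\alpha)-1$.

Suppose $\hat\tau(\alpha)\ne\tau(\alpha)$. If $\hat g$ reverses the first $K-1$ entries of $v^\alpha$, then $f(v^\alpha,\hat g(v^\alpha))=1/2-\theta$. Otherwise this value is at most $1/2+\theta/3$. Since $f\le1/2+\theta$ everywhere,
$$\max_g\psi_g-\psi_{\hat g}\ge\frac{2\theta}3\,2^{-K}\,\#\{\alpha:\hat\tau(\alpha)\ne\tau(\alpha)\}. \tag{12}$$

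Let $n_\alpha$ count the subjects whose first $K-1$ received treatments equal $\alpha$. By Lemma 6, changing the sign of $\tau(\alpha)$ changes the conditional outcome law only for these subjects. It interchanges the means $1/2\pm b$, where $b=\theta3^{-(K-1)}\le1/4$. The divergence from the distribution of the data under $P_\tau$ to that under the changed law is therefore at most
$$\frac{4b^2}{1/4-b^2}E_\tau n_\alpha\le\frac{64}3b^2E_\tau n_\alpha.$$
For every $\tau$, $\sum_\alpha E_\tau n_\alpha=n$. The average divergence over $\alpha$ and $\tau$ is thus at most
$$\frac{64}{3}\,\frac{n\theta^2}{18^{K-1}}\le\frac{384\,\theta^2}{r^2}<\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Pair each $\tau$ with the function obtained by changing its sign at $\alpha$. The testing inequality in Appendix A then shows that, for uniformly random $\tau$, the expected fraction of incorrect signs is at least $1/4$. By (12), the expected regret is at least $\theta/12=r/336$.

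A regime maximizing $\hat\psi_g$ has regret at most $2\max_g|\hat\psi_g-\psi_g|$. The lower bound $r/672$ for simultaneous estimation follows. □
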